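\documentclass{siamltex1213}
\usepackage{amsmath,amssymb}
\newcommand{\rev}{\mathrm{rev}\,}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}

\title{The conditioning of one-sided $\ell$-ifications and the operator Lipschitz norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
P\'erez showed that the block Kronecker companion $\ell$-ifications of a well-scaled matrix polynomial $P(\lambda)$, whose degree $d$ is a multiple of $\ell$, increase eigenvalue condition numbers by at most a factor polynomial in $d$. We study how far this factor can be lowered. We consider all constructions of $\ell$-ifications, of any size, that satisfy a one-sided factorization whose polynomial factor does not depend on the constant coefficient of $P(\lambda)$. We measure their worst loss of conditioning at eigenvalues on the unit circle as that coefficient varies. For scalar and complex symmetric polynomials, the least possible loss equals, up to factors depending only on $\ell$, a normalized factorization norm of the divided difference of $P(\lambda)$. In the scalar case this is the operator Lipschitz norm. For scalar polynomials with $|p'-2|\le1$ on the unit disc and fixed $\ell$, the optimal worst-case loss has exact order $\log d$. An explicit diagonal weighting of the Frobenius-like form attains this order, while every block Kronecker $\ell$-ification loses at least $\sqrt{d/\ell}/5$. For constructions that are only assumed affine in the constant coefficient, we prove a lower bound of order $\sqrt{\log d}/\ell$.
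\end{abstract}

\section{Introduction}

Replacing a polynomial eigenvalue problem by one of lower degree can make its eigenvalues more sensitive to perturbations. This paper is about how much of this effect is unavoidable when the original degree is large.

Let
\[
P(\lambda)=\sum_{i=0}^dA_i\lambda^i,\qquad A_i\in\C^{n\times n},\quad A_d\ne0,
\]
and set $\tau_P(r):=\sum_i\|A_i\|r^i$ and $\tau_P:=\tau_P(1)$, where $\|\cdot\|$ is the $2$-norm. Suppose that $P(\lambda)$ is regular and that $\lambda_0$ is a simple, finite, nonzero eigenvalue with right and left eigenvectors $x$ and $y$. Its coefficientwise condition number is \cite{Tisseur}
\begin{equation}\label{eq:cond}
\cond_P(\lambda_0)=\frac{\tau_P(|\lambda_0|)\,\|x\|\,\|y\|}{|\lambda_0|\,|y^*P'(\lambda_0)x|}.
\end{equation}
An \emph{$\ell$-ification} of $P(\lambda)$ is a matrix polynomial $\cL(\lambda)$ of degree at most $\ell$ that is unimodularly equivalent to $P(\lambda)\oplus I$. It is \emph{strong} if $\lambda^\ell\cL(1/\lambda)$ is also an $\ell$-ification of $\rev P(\lambda):=\lambda^dP(1/\lambda)$ \cite{DDM}. We assume throughout that $d=k\ell$ for an integer $k\ge2$.

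P\'erez \cite[Theorem 5.2]{Perez} proved that, if $\max_i\|A_i\|=1$, a block Kronecker companion form with parameters $\epsilon+\eta+1=k$ satisfies
\begin{equation}\label{eq:perez}
\frac{\cond_\cL(\lambda_0)}{\cond_P(\lambda_0)}\le\frac{16\,d^3(\epsilon+1)^{3/2}(\eta+1)^{3/2}}{\min\{\|A_0\|,\|A_d\|\}}.
\end{equation}
Bounds that grow like a power of $d$ are also known for the Frobenius and $\mathbb{DL}(P)$ pencils \cite{HMT}, for block-tridiagonal pencils \cite{BDFM} and for Fiedler pencils \cite{DeTeran}. The recent work \cite{Perez26} uses several scaled pencils to remove the coefficient norms from the analogous backward error bounds, and is left with a factor $O(d^{5/2})$. All of these are upper bounds for particular constructions. They do not say what the best construction can achieve.

Some restriction on the construction is needed for this question to make sense. If a scalar polynomial has simple zeros $\lambda_i$, the diagonal pencil with entries $(\lambda-\lambda_i)/\max\{1,|\lambda_i|\}$ has condition number at most $2$ at each zero on the unit circle $\T$, but forming it requires the zeros. We keep the property on which the proof of \eqref{eq:perez} rests, a one-sided factorization
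\[
\cL(\lambda)H(\lambda)=B\,P(\lambda),
\]
and require only that $H(\lambda)$ stay the same when $A_0$ varies. We call such a family of $\ell$-ifications a \emph{one-sided scheme}. Its size and its dependence on $A_1,\dots,A_d$ are arbitrary. We normalize $P(0)=0$ and denote by $\opt_\ell(P)$ the least worst-case ratio of condition numbers on $\T$ that a one-sided scheme can achieve (Definition \ref{def:scheme}).

Our first main result, Theorem \ref{thm:main1}, determines this quantity for each individual scalar or complex symmetric polynomial:
\begin{equation}\label{eq:main1}
\frac1{3\ell}\,\frac{\Gamma(P)}{\tau_P}\le\opt_\ell(P)\le12(\ell+2)\,\frac{\Gamma(P)}{\tau_P}.
\end{equation}
Here $\Gamma(P)$ is the Hilbert space factorization norm of the divided difference of $P(\lambda)$. The constants depend neither on $d$ nor on $n$. The upper bound holds without symmetry and is achieved by strong $\ell$-ifications of the usual size $kn$.

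For a scalar polynomial $p$, the number $\Gamma(p)$ is its \emph{operator Lipschitz norm}: the least $C$ such that $\|p(U)-p(V)\|\le C\|U-V\|$ for all unitary $U,V$. As Farforovskaya discovered, operator Lipschitz norms are not controlled by the size of the derivative; see the survey \cite{AP16}. By \eqref{eq:main1}, this phenomenon is an obstruction to well-conditioned $\ell$-ification. We measure it on the class
\[
\mathcal U_d:=\{p\in\C[\lambda]:\ \deg p=d,\ p(0)=0,\ |p'(\lambda)-2|\le1\text{ for }|\lambda|\le1\}.
\]
If $p\in\mathcal U_d$ and $c\in\C$, any zero of $p-c$ on $\T$ has condition number at most $7$. Our second main result, Theorem \ref{thm:main2}, gives absolute constants $c_1,C_1>0$ such that
\begin{equation}\label{eq:main2}
c_1\frac{\log d}{\ell}\le\sup_{p\in\mathcal U_d}\opt_\ell(p)\le C_1\Big(\frac{\log d}{\ell}+\log(2\ell)\sqrt{\log d}\Big).
\end{equation}
The upper bound comes from a weighted Frobenius-like form, which we analyze for all regular matrix polynomials and all simple, finite, nonzero eigenvalues.

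Section \ref{sec:BK} shows what is possible inside the block Kronecker family. Section \ref{sec:schemes} introduces one-sided schemes and the norm $\Gamma$. The weighted form is analyzed in Section \ref{sec:weighted}, and \eqref{eq:main1} is proved in Section \ref{sec:optimal}. Section \ref{sec:examples} proves \eqref{eq:main2}, together with a weaker lower bound for constructions that need not have a one-sided factorization.

For a matrix polynomial $F(\lambda)=\sum F_i\lambda^i$ we write $\|F\|_\infty:=\max_{|\lambda|\le1}\|F(\lambda)\|$ and
\[
F[\mu,\lambda]:=\frac{F(\mu)-F(\lambda)}{\mu-\lambda}=\sum_{i,j\ge0}F_{i+j+1}\mu^i\lambda^j .
\]
We close this section with the elementary properties of $\mathcal U_d$.

\begin{lemma}\label{lem:U}
Let $p\in\mathcal U_d$. Then $1\le|p[\mu,\lambda]|\le3$ for $|\mu|,|\lambda|\le1$, and $1\le\tau_p\le4$. If $\lambda_0\in\T$ and $c=p(\lambda_0)$, then $1\le|c|\le3$ and $\cond_{p-c}(\lambda_0)\le7$.
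\end{lemma}
\begin{proof}
The number $p[\mu,\lambda]$ is the mean of $p'$ over a segment, and $c=\lambda_0\,p[\lambda_0,0]$. Parseval's identity for $p'-2$ and the Cauchy--Schwarz inequality give $\tau_p\le2+\pi/\sqrt6$. Also $\tau_p\ge|c|$. The last claim follows from \eqref{eq:cond}.
\end{proof}

\section{The limits of block Kronecker $\ell$-ifications}\label{sec:BK}

Let $\Lambda_j(\lambda)=[\lambda^j\ \cdots\ \lambda\ 1]^T$, and let $L_j(\lambda)$ be the $j\times(j+1)$ bidiagonal matrix with $-1$ on the diagonal and $\lambda$ above it. A \emph{block Kronecker $\ell$-ification} of $P(\lambda)$ \cite{DPV} has the form
\[
\cL(\lambda)=\begin{bmatrix}M(\lambda)&L_\eta(\lambda^\ell)^T\otimes I_n\\ L_\epsilon(\lambda^\ell)\otimes I_n&0\end{bmatrix},
\]
where $M(\lambda)$ has degree at most $\ell$ and
\begin{equation}\label{eq:M}
(\Lambda_\eta(\lambda^\ell)^T\otimes I_n)M(\lambda)(\Lambda_\epsilon(\lambda^\ell)\otimes I_n)=P(\lambda).
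\end{equation}
It is a \emph{companion form} if each block of each coefficient of $M(\lambda)$ is $0$, $I_n$ or some $A_i$.

We need the following facts from \cite[Theorem 3.3 and Lemma 4.1]{Perez}. Let $R_\eta(\lambda)$ be the $\eta\times(\eta+1)$ block matrix whose $(i,j)$ block is $\lambda^{i-j}I_n$ for $j\le i$ and zero otherwise. Then
\begin{equation}\label{eq:BKfact}
\cL(\lambda)H(\lambda)=e_{\eta+1}\otimes P(\lambda),\qquad
H(\lambda)=\begin{bmatrix}I\\ R_\eta(\lambda^\ell)M(\lambda)\end{bmatrix}(\Lambda_\epsilon(\lambda^\ell)\otimes I_n).
\end{equation}
A right eigenvector of $\cL(\lambda)$ is $z=H(\lambda_0)x$. A left eigenvector $w$ is given by the same formula, with $\epsilon$ and $\eta$ exchanged and with $\lambda_0$, $M(\lambda_0)$, $x$ replaced by $\overline{\lambda_0}$, $M(\lambda_0)^*$, $y$. These vectors satisfy $|w^*\cL'(\lambda_0)z|=|y^*P'(\lambda_0)x|$. Whenever this last identity holds and $\|x\|=\|y\|=1$, we have
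\begin{equation}\label{eq:ratio}
\frac{\cond_\cL(\lambda_0)}{\cond_P(\lambda_0)}=\frac{\tau_\cL(|\lambda_0|)\,\|z\|\,\|w\|}{\tau_P(|\lambda_0|)}.
\end{equation}

Proposition \ref{prop:BK} shows that \eqref{eq:perez} is sharp up to an absolute constant when $\epsilon=\eta$, and that even the best member of the family loses a power of $d/\ell$ on $\mathcal U_d$.

\begin{proposition}\label{prop:BK}
\begin{itemize}
\item[\rm(a)] Let $\epsilon=\eta\ge2$ and $P(\lambda)=\lambda^d-1$. Some block Kronecker companion form satisfies $\cond_\cL(1)/\cond_P(1)\ge d^3(\epsilon+1)^3/3000$.
\item[\rm(b)] Let $\cL(\lambda)$ be any block Kronecker $\ell$-ification of any nonzero multiple of a regular $P(\lambda)$, and let $\lambda_0\in\T$ be a simple eigenvalue. Then $\cond_\cL(\lambda_0)/\cond_P(\lambda_0)\ge\sqrt{d/\ell}\,\|A_0\|/\tau_P$. For $P=p-p(\lambda_0)$ with $p\in\mathcal U_d$, this is at least $\sqrt{d/\ell}/5$.
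\end{itemize}
\end{proposition}
\begin{proof}
(a) Put $r=\epsilon+1$, $Z=[\operatorname{sign}(j-i)]_{i,j=1}^r$ and
\[
M(\lambda)=\lambda^\ell e_1e_1^T-e_re_r^T+(1+\lambda+\dots+\lambda^{\ell-1})Z.
\]
Since $Z$ is skew-symmetric, \eqref{eq:M} holds. All entries of the coefficients of $M(\lambda)$ are $0$, $1$ or $A_0=-1$. At $\lambda_0=1$, the last $r-1$ entries of $z$ and $w$ are $1+\ell j(r-j)$ and $1-\ell j(r-j)$, for $1\le j<r$. As $j(r-j)\ge2$,
\[
\|z\|\|w\|\ge\frac{\ell^2}2\sum_jj^2(r-j)^2=\frac{\ell^2(r^5-r)}{60}\ge\frac{\ell^2r^5}{61}.
\]
The coefficients of $1,\lambda,\dots,\lambda^{\ell-1}$ in $M(\lambda)$ each contain a square all-ones submatrix of order $\lfloor r/2\rfloor$, so $\tau_\cL\ge\ell r/3$. Now use \eqref{eq:ratio}, $\tau_P=2$ and $d<2\ell r$.

(b) Scaling $P(\lambda)$ changes neither $\cond_P$ nor $\|A_0\|/\tau_P$, so we may assume that the multiple is $P(\lambda)$ itself. By \eqref{eq:M}, the bottom-right block of $M(0)$ is $A_0$. Hence $\tau_\cL\ge\|A_0\|$. Moreover, $\|z\|^2\|w\|^2\ge(\epsilon+1)(\eta+1)\ge k$. Apply \eqref{eq:ratio} and Lemma \ref{lem:U}.
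\end{proof}

\section{One-sided schemes and factorizations of divided differences}\label{sec:schemes}

\subsection{One-sided schemes}

One-sided factorizations are the standard tool for relating eigenvectors and condition numbers of two eigenvalue problems \cite{GHT}. Here they define the class of constructions over which we optimize.

\begin{definition}[One-sided scheme]\label{def:scheme}
Let $P(\lambda)$ be $n\times n$ of degree $d$, with $P(0)=0$. Let $E$ range over the matrices with $\|E\|\le2\|P\|_\infty$ for which $P(\lambda)+E$ is regular. A \emph{right-sided scheme} for $P(\lambda)$ assigns to each $E$ an $m\times m$ $\ell$-ification $\cL_E(\lambda)$ of $P(\lambda)+E$, in such a way that
\begin{equation}\label{eq:scheme}
\cL_E(\lambda)H(\lambda)=B_E\,(P(\lambda)+E)
\end{equation}
for some matrices $B_E\in\C^{m\times n}$ and a single matrix polynomial $H(\lambda)$ of normal rank $n$. \emph{Left-sided schemes} are defined by transposition.

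The \emph{loss} of a scheme is the supremum of $\cond_{\cL_E}(\lambda_0)/\cond_{P+E}(\lambda_0)$ over all $E$ and all simple eigenvalues $\lambda_0\in\T$ of $P(\lambda)+E$. We denote by $\opt_\ell(P)$ the infimum of the loss over right- and left-sided schemes of all sizes.
\end{definition}

No continuity in $E$ is assumed. Every block Kronecker $\ell$-ification gives a scheme when $E$ is added to the bottom-right block of $M(\lambda)$, because the last block column of $R_\eta$ in \eqref{eq:BKfact} is zero. So does any choice of linearizations from the ansatz spaces $\mathbb L_1(P+E)$ of \cite{MMMM}. A right-sided scheme remains one after multiplication on the left by arbitrary nonsingular matrices, and on the right by a nonsingular matrix that depends on $A_1,\dots,A_d$.

\subsection{Eigenvector formulas for transformed Frobenius-like forms}

Up to permutations and signs, the first Frobenius-like companion form of \cite{DDM}, which is a strong $\ell$-ification of $P(\lambda)$, is
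\[
F(\lambda)=\begin{bmatrix}A_0+M_0(\lambda)&M_1(\lambda)&\cdots&M_{k-1}(\lambda)\\-\lambda^\ell I_n&I_n\\&\ddots&\ddots\\&&-\lambda^\ell I_n&I_n\end{bmatrix},\qquad M_j(\lambda)=\sum_{t=1}^\ell A_{j\ell+t}\lambda^t.
\]
Set $v(\lambda)=[1\ \lambda^\ell\ \cdots\ \lambda^{d-\ell}]^T$ and
\[
T_j(\lambda)=\sum_{i>j\ell}A_i\lambda^{i-j\ell},\qquad T(\lambda)=[T_1(\lambda)\ \cdots\ T_{k-1}(\lambda)].
\]
Since $T_j=M_j+\lambda^\ell T_{j+1}$ and $T_k=0$, we have $F\,(v\otimes I_n)=e_1\otimes P$ and $[I_n\ \ {-T}]\,F=e_1^T\otimes P$. Both of our constructions have the form
\begin{equation}\label{eq:transformed}
\cL(\lambda)=(s^{-1}I_n\oplus U)\,F(\lambda)\,V^{-1},
\end{equation}
with $s>0$ and $U,V$ nonsingular. Their eigenvectors are
\begin{equation}\label{eq:zw}
z=V(v(\lambda_0)\otimes x),\qquad w^*=y^*\,[\,sI_n\ \ {-T(\lambda_0)U^{-1}}\,].
\end{equation}
Differentiating $\cL\,V(v\otimes I_n)=s^{-1}e_1\otimes P$ gives $w^*\cL'(\lambda_0)z=y^*P'(\lambda_0)x$, so \eqref{eq:ratio} applies. If $V$ does not depend on $A_0$, the forms \eqref{eq:transformed} constitute a right-sided scheme.

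\subsection{Factorizations of divided differences}

\begin{definition}[Factorization norm]
For $K:\T^2\to\C^{n\times n}$, let $\gamma(K)$ be the infimum of $\sup_\mu\|G(\mu)\|\cdot\sup_\lambda\|H(\lambda)\|$ over all factorizations $K(\mu,\lambda)=G(\mu)H(\lambda)$, where $H(\lambda):\C^n\to\mathcal H$ and $G(\mu):\mathcal H\to\C^n$ are bounded linear maps and $\mathcal H$ is a Hilbert space. We set $\Gamma(P):=\gamma(P[\cdot,\cdot])$.
\end{definition}

Direct sums show that $\gamma$ is subadditive. Tensor products show that $\gamma(fK)\le\gamma(f)\gamma(K)$ for a scalar kernel $f$. In particular,
\begin{equation}\label{eq:trivial}
\|P'\|_\infty\le\Gamma(P)\le\sum_ii\,\|A_i\|.
\end{equation}
For $n=1$, $\gamma$ is the Schur multiplier norm and $\Gamma$ is the operator Lipschitz norm on $\T$ \cite[Chapters II and III]{AP16}. Our proofs do not use this identification. They use the next two lemmas.

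\begin{lemma}\label{lem:poly}
In the definition of $\Gamma(P)$, it suffices to consider matrix polynomials $G(\mu)$ and $H(\lambda)$ of degree less than $d$.
\end{lemma}
\begin{proof}
Compose $H(\lambda)$ with the orthogonal projection onto the closed span of the ranges of all $G(\mu)^*$. This preserves the factorization and does not increase norms. Now consider the difference between $H(\lambda)$ and its Lagrange interpolant at $d$ points of $\T$. Its range lies in that span. It is also annihilated by every $G(\mu)$, because $P[\mu,\cdot]$ has degree less than $d$. So it vanishes, and $H(\lambda)$ is a polynomial of degree less than $d$. Next, restrict $G(\mu)$ to the finite-dimensional span of the ranges of all $H(\lambda)$, and repeat the argument for $G(\mu)$.
\end{proof}

Condition numbers control only the product $\|G(\lambda)\|\|H(\lambda)\|$ at a common point. Lemma \ref{lem:balance}, a kernel version of the Corach--Porta--Recht inequality \cite{CPR}, shows that this suffices under symmetry.

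\begin{lemma}\label{lem:balance}
Let $P(\lambda)^T=P(\lambda)$. If $P[\mu,\lambda]=G(\mu)H(\lambda)$ for matrix polynomials with $\|G(\lambda)\|\|H(\lambda)\|\le K$ on $\T$, then $\Gamma(P)\le K$.
\end{lemma}
\begin{proof}
Let $\delta>0$, $\varphi(\lambda)=\|H(\lambda)\|+\delta$ and $K'=K+\delta\|G\|_\infty$. The kernel $P[\mu,\lambda]\varphi(\mu)/\varphi(\lambda)$ has the factors $\varphi G$ and $H/\varphi$, so its norm $\gamma$ is at most $K'$. Transposing and exchanging $\mu$ and $\lambda$ gives the same bound for $P[\mu,\lambda]\varphi(\lambda)/\varphi(\mu)$. We recover $P[\mu,\lambda]$ by multiplying the sum of these two kernels by
\[
\frac{\varphi(\mu)\varphi(\lambda)}{\varphi(\mu)^2+\varphi(\lambda)^2}=\int_0^\infty\varphi(\mu)e^{-t\varphi(\mu)^2}\,\varphi(\lambda)e^{-t\varphi(\lambda)^2}\,dt.
\]
Each of the two functions under the integral has squared $L^2$-norm $1/2$. Hence $\Gamma(P)\le K'$, and we let $\delta\to0$.
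\end{proof}

\section{The conditioning of weighted Frobenius-like forms}\label{sec:weighted}

Let $u_j=\min\{j+1,k-j\}$ for $0\le j<k$. The \emph{weighted Frobenius-like form} $\mathcal W(\lambda)$ is \eqref{eq:transformed} with
\[
V=\operatorname{diag}(u_0^{-1/2},\dots,u_{k-1}^{-1/2})\otimes I_n,\qquad U=\operatorname{diag}(u_1^{-1/2},\dots,u_{k-1}^{-1/2})\otimes I_n,
\]
and
\[
s=\|A_0\|+\sum_{t=1}^\ell s_t,\qquad s_t=\big\|[\sqrt{u_0}A_t\ \ \sqrt{u_1}A_{\ell+t}\ \cdots\ \sqrt{u_{k-1}}A_{d-\ell+t}]\big\|.
\]
In this section $D:=1+\log d$. For a unit vector $y$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_ii^2\|y^*A_i\|^2\le\|P'\|_\infty^2.
\end{equation}
Lemma \ref{lem:tails} controls the left eigenvectors of $\mathcal W(\lambda)$.

\begin{lemma}\label{lem:tails}
If $P(\lambda)$ has degree at most $d$, $\|y\|=1$ and $|\lambda|\le1$, then
\[
\sum_{j\ge1}j\,\|y^*T_j(\lambda)\|^2\le2\,(D/\ell^2+1)\,\|P'\|_\infty^2.
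\]
\end{lemma}
\begin{proof}
By the maximum principle we may take $|\lambda|=1$. Put $\rho=\|P'\|_\infty$ and $q(\mu)=y^*P[\mu,\lambda]=\sum_iq_i\mu^i$. Then $\|q_{j\ell}\|=\|y^*T_j(\lambda)\|$ and $\|q\|_\infty\le\rho$. Bernstein's inequality and the identity $(\mu-\lambda)q'(\mu)=y^*P'(\mu)-q(\mu)$ give $\|q'(\lambda e^{\mathrm i\theta})\|\le\rho\min\{d,\pi/|\theta|\}$ for $|\theta|\le\pi$. Applying Parseval's identity to $\mu q'(\mu)$ and $q(\mu)$, we get
\begin{equation}\label{eq:dirichlet}
\sum_ii\,\|q_i\|^2\le\frac{\rho^2}{\pi}\int_0^\pi\min\{d,\pi/\theta\}\,d\theta=D\rho^2.
\end{equation}
Since $q_{i-1}=y^*A_i+\lambda q_i$, for $0\le t<\ell$ we have
\[
\|q_{j\ell}\|^2\le2\|q_{j\ell+t}\|^2+2\ell\sum_{j\ell<i<(j+1)\ell}\|y^*A_i\|^2.
\]
Average over $t$, multiply by $j$ and sum over $j$. The right-hand side becomes at most $2\ell^{-2}\sum_ii\|q_i\|^2+2\sum_ii\|y^*A_i\|^2$. Now apply \eqref{eq:parseval} and \eqref{eq:dirichlet}.
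\end{proof}

Theorem \ref{thm:weighted} is a counterpart of \eqref{eq:perez} in which the degree enters only through a logarithm and through the size of the derivative.

\begin{theorem}\label{thm:weighted}
Let $P(\lambda)$ be regular of degree $d=k\ell$, and let $\lambda_0$ be a simple, finite, nonzero eigenvalue. Put $C(d,\ell)=10D/\ell+5(6+\log\ell)\sqrt D$. Let $(Q,\zeta)=(P,\lambda_0)$ if $|\lambda_0|\le1$, and $(Q,\zeta)=(\rev P,1/\lambda_0)$ otherwise. Then
\[
\frac{\cond_{\mathcal W}(\lambda_0)}{\cond_P(\lambda_0)}\le C(d,\ell)\,\frac{\|Q(0)\|+\|Q'\|_\infty}{\tau_Q(|\zeta|)}.
\]
\end{theorem}
\begin{proof}
Take $\|x\|=\|y\|=1$ and write $\beta=\|Q(0)\|+\|Q'\|_\infty$. The coefficient norms of the first block row of $\mathcal W(\lambda)$ add up to $1$. The other block rows have the entries $-\sqrt{u_{j-1}/u_j}\,\lambda^\ell I_n$ and $I_n$, where $u_{j-1}\le2u_j$. Hence $\tau_{\mathcal W}\le2+\sqrt2$. Since $\sum_j1/u_j\le2D$, we obtain from \eqref{eq:zw}
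\[
\tau_{\mathcal W}(|\lambda_0|)\,\|z\|\le5\sqrt D\max\{1,|\lambda_0|\}^d.
\]
Also $\tau_P(|\lambda_0|)=\max\{1,|\lambda_0|\}^d\,\tau_Q(|\zeta|)$, and $\|w\|\le s+\sigma$, where $\sigma^2=\sum_{j=1}^{k-1}u_j\|y^*T_j(\lambda_0)\|^2$. By \eqref{eq:ratio}, it suffices to prove
\begin{equation}\label{eq:suffices}
s\le(3+\log\ell)\beta\qquad\text{and}\qquad\sigma\le(2\sqrt D/\ell+3)\beta.
\end{equation}

Suppose first that $|\lambda_0|\le1$. We have $u_j\le j+1\le(j\ell+t)^2/t^2$, so \eqref{eq:parseval} gives $s_t\le\|P'\|_\infty/t$. This bounds $s$. The bound on $\sigma$ follows from $u_j\le2j$ and Lemma \ref{lem:tails}.

Suppose now that $|\lambda_0|>1$. The matrix $A_{j\ell+t}$ is the coefficient $Q_i$ with $i=(k-1-j)\ell+(\ell-t)$. For $t<\ell$ we have $u_j\le k-j\le i^2/(\ell-t)^2$, so $s_t\le\|Q'\|_\infty/(\ell-t)$. For $t=\ell$ and $j<k-1$ we have $u_j\le2i^2$, so $s_\ell\le\|Q(0)\|+\sqrt2\|Q'\|_\infty$. Finally, $\|A_0\|\le\|Q'\|_\infty/\ell$. Adding these inequalities bounds $s$. From $y^*P(\lambda_0)=0$ we get
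\[
y^*T_j(\lambda_0)=-y^*Q_{(k-j)\ell}-y^*T^Q_{k-j}(\zeta),
\]
where $T^Q_j$ is formed from $Q$ instead of $P$. Using $u_j\le k-j$, \eqref{eq:parseval} and Lemma \ref{lem:tails}, we find $\sigma\le(1+\sqrt2+\sqrt{2D}/\ell)\beta$. This proves \eqref{eq:suffices}.
\end{proof}

\section{The conditioning of optimal one-sided schemes}\label{sec:optimal}

We now show that well-conditioned schemes and bounded factorizations of $P[\mu,\lambda]$ can be converted into one another.

\begin{theorem}\label{thm:main1}
Let $P(\lambda)$ be $n\times n$ of degree $d=k\ell$, with $P(0)=0$.
\begin{itemize}
\item[\rm(a)] If $P(\lambda)^T=P(\lambda)$, in particular if $n=1$, then $\opt_\ell(P)\ge\Gamma(P)/(3\ell\,\tau_P)$.
\item[\rm(b)] For every $P(\lambda)$, symmetric or not, and every $K>\Gamma(P)$, there are $s,U,V$, independent of $E$, such that the strong $\ell$-ifications \eqref{eq:transformed} of $P(\lambda)+E$ satisfy
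\[
\frac{\cond_{\cL_E}(\lambda_0)}{\cond_{P+E}(\lambda_0)}\le\frac{12(\ell+2)K}{\tau_{P+E}(|\lambda_0|)}
\]
for all $E$ as in Definition \ref{def:scheme} and all simple eigenvalues with $0<|\lambda_0|\le1$. Hence $\opt_\ell(P)\le12(\ell+2)\Gamma(P)/\tau_P$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Transposition preserves condition numbers, so it suffices to consider a right-sided scheme. Let $\Theta$ be its loss.

The triples $(\mu,x,y)$ with $y^*P'(\mu)x\ne0$ and $H(\mu)x\ne0$ are dense among all triples with $\mu\in\T$ and $\|x\|=\|y\|=1$. Fix such a triple. Choose $X$ of rank $n-1$ with $Xx=0$, $y^*X=0$ and $\|X\|\le\|P\|_\infty$, and put $E=X-P(\mu)$. The derivative of $\det(P(\lambda)+E)$ at $\mu$ is $\operatorname{tr}(\operatorname{adj}(X)P'(\mu))$, a nonzero multiple of $y^*P'(\mu)x$. So $P(\lambda)+E$ is regular, and $\mu$ is a simple eigenvalue with eigenvectors $x$ and $y$. It is then also a simple eigenvalue of $\cL:=\cL_E$, with right eigenvector $z=H(\mu)x$.

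Let $w$ be a left eigenvector of $\cL$ for $\mu$. By \eqref{eq:scheme}, $w^*B_EX=0$, so $w^*B_E$ is a multiple of $y^*$. Differentiating \eqref{eq:scheme} gives $w^*\cL'(\mu)z=w^*B_EP'(\mu)x$. The left-hand side is nonzero, so we may normalize $w$ by $w^*B_E=y^*$. Then \eqref{eq:ratio} applies, and
\begin{equation}\label{eq:amp}
\tau_\cL\|w\|\|z\|\le\Theta\,\tau_{P+E}\le3\Theta\,\tau_P.
\end{equation}
Since $w^*\cL(\mu)=0$ and $y^*E=-y^*P(\mu)$, multiplying \eqref{eq:scheme} by $w^*/(\lambda-\mu)$ gives
\[
w^*\cL[\mu,\lambda]H(\lambda)=y^*P[\mu,\lambda]\qquad\text{for all }\lambda.
\]
Write $\cL[\mu,\lambda]=\sum_{j<\ell}W_j\lambda^j$, where $\|W_j\|\le\tau_\cL$. Let $\widehat H(\lambda)$ be the block column with blocks $\lambda^jH(\lambda)$, $0\le j<\ell$, and let $g=w^*[W_0\ \cdots\ W_{\ell-1}]$. By \eqref{eq:amp},
\begin{equation}\label{eq:g}
g\widehat H(\lambda)=y^*P[\mu,\lambda],\qquad\|g\|\,\|\widehat H(\mu)x\|\le3\ell\,\Theta\,\tau_P.
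\end{equation}

The row $g$ may depend on $(\mu,x,y)$ in an irregular way, but its relevant part does not. Let $\mathbf H$ and $\mathbf P(\mu)$ be the block rows of coefficients in $\lambda$ of $\widehat H(\lambda)$ and $P[\mu,\lambda]$, padded to the same length. Define the matrix polynomial $G(\mu)=\mathbf P(\mu)\mathbf H^\dagger$, where $\dagger$ denotes the pseudoinverse. By \eqref{eq:g}, $y^*\mathbf P(\mu)=g\mathbf H$, so $y^*G(\mu)=g\mathbf H\mathbf H^\dagger$. Therefore
\[
y^*G(\mu)\widehat H(\lambda)=y^*P[\mu,\lambda],\qquad\|y^*G(\mu)\|\,\|\widehat H(\mu)x\|\le3\ell\,\Theta\,\tau_P.
\]
These relations no longer involve $E$, and they extend by continuity to all triples. Thus $P[\mu,\lambda]=G(\mu)\widehat H(\lambda)$, with $\|G(\mu)\|\|\widehat H(\mu)\|\le3\ell\,\Theta\,\tau_P$ on $\T$. Lemma \ref{lem:balance} proves (a).

(b) By Lemma \ref{lem:poly}, $P[\mu,\lambda]=G(\mu)H(\lambda)$ for matrix polynomials of degree less than $d$ with $\|G\|_\infty\le K$ and $\|H\|_\infty\le1$. Their coefficients satisfy $\|G_i\|\le K$, $\|H_j\|\le1$ and
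\begin{equation}\label{eq:hankel}
G_iH_j=A_{i+j+1}\qquad(i,j\ge0),
\end{equation}
where $A_i=0$ for $i>d$. For $\xi=(\xi_0,\dots,\xi_{k-1})\in(\C^n)^k$, set
\[
J\xi=\sum_{j<k}H_{j\ell}\,\xi_j,\qquad S\xi=(\xi_1,\dots,\xi_{k-1},0),\qquad\Pi\xi=(\xi_0,\dots,\xi_{k-2}).
\]
Choose nonsingular $V$ and $U$ such that
\[
\|V\xi\|^2=\sum_{i<k}4^{-i}\big(\|JS^i\xi\|^2+\|\xi_i\|^2\big),\qquad\|U\psi\|=\min_{\Pi\xi=\psi}\|V\xi\|.
\]
This is possible because both right-hand sides define Hilbert space norms. By construction, $\|J\xi\|$, $\|\xi_0\|$ and $\|U\Pi\xi\|$ are at most $\|V\xi\|$, and $\|VS\xi\|\le2\|V\xi\|$. Put $s=(\ell+2)K$. We bound the three factors in \eqref{eq:ratio}.

By \eqref{eq:hankel}, the first block row of $F(\lambda)$ maps $\xi$ to $E\xi_0+\sum_{t=1}^\ell\lambda^tG_{t-1}J\xi$. Here $\|E\|\le2\|P'\|_\infty\le2K$. The other block rows form $\Pi S-\lambda^\ell\Pi$. Hence $\tau_{\cL_E}\le1+2+1=4$.

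Again by \eqref{eq:hankel}, and because $T_k=0$,
\[
T(\lambda)\Pi\xi=\sum_{j<k}T_{j+1}(\lambda)\xi_j=\Big(\sum_{i\ge\ell}G_i\lambda^{i+1-\ell}\Big)J\xi.
\]
The sum in parentheses has norm at most $(\ell+1)K$ on $\T$, and so on the closed disc. Thus $\|T(\lambda_0)U^{-1}\|\le s$ and $\|w\|\le\sqrt2\,s$.

Finally, $\sum_{j<k}H_{j\ell}\lambda_0^{j\ell}$ is the average of $H(\omega\lambda_0)$ over the $\ell$th roots of unity $\omega$, so it has norm at most $1$. Removing its last $i$ terms shows that $\|JS^i(v(\lambda_0)\otimes x)\|\le i+1$. Therefore
\[
\|z\|^2\le\sum_{i\ge0}4^{-i}\big((i+1)^2+1\big)=\frac{116}{27}<\frac92.
\]
Altogether $\tau_{\cL_E}(|\lambda_0|)\|z\|\|w\|\le12s$, which proves the displayed bound in (b). The bound on $\opt_\ell(P)$ follows from $\tau_{P+E}\ge\tau_P$.
\end{proof}

Thus, for fixed $\ell$, a collection of symmetric polynomials admits one-sided schemes with loss bounded independently of the degree if and only if $\Gamma(P)/\tau_P$ is bounded on it.

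\section{Extremal examples}\label{sec:examples}

Both of our examples use the same recursion. It is a classical kind of device for building bounded analytic functions; compare Fournier's constructive proof of Paley's theorem \cite{Fournier}. Fix a large absolute integer $b\ge8$, put $m_j=b^j$, and let $0<\kappa\le1$. Define functions on $\T$ by
\begin{equation}\label{eq:rec}
g_0=0,\qquad g_j=g_{j-1}+\kappa\lambda^{m_j}\,\frac{1-|g_{j-1}|^2}{2}.
\end{equation}
By induction, $|g_j|\le1$, the function $g_j$ is a polynomial in $\lambda^b$ of degree at most $2m_j$ in $\lambda$, and all exponents in $g_j-g_{j-1}$ lie in $[m_j/2,3m_j/2]$. For large $d$, let $N$ be the largest integer with $2b^N<d-1$, and set
\begin{equation}\label{eq:p}
f(\lambda)=\int_0^\lambda g_N,\qquad p(\lambda)=2\lambda+\frac12\Big(f(\lambda)+\frac{\lambda^d}d\Big).
\end{equation}
Then $p\in\mathcal U_d$, and $N$ has order $\log d$.

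\subsection{Example 1: a logarithmic loss for every one-sided scheme}

Aleksandrov and Peller \cite[Section 9]{AP11} constructed trigonometric polynomials of degree $d$ with bounded derivative and operator Lipschitz norm at least of order $\sqrt{\log d}$. To match Theorem \ref{thm:weighted} we need the order $\log d$, for analytic polynomials, so we include a proof.

\begin{lemma}\label{lem:log}
If $\kappa=1$ and $b$ is a sufficiently large absolute constant, then $\Gamma(f)\ge(N-1)/12$.
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute.

We first attach an angle $\theta_v$ to each binary word $v$ of length $|v|\le N$, starting from $\theta_\emptyset=0$. For $|v|=j$ put
\[
a_v=g_j(e^{\mathrm i\theta_v}),\qquad h_v=(1-|a_v|^2)/2,\qquad\omega_v=-a_v/|a_v|,
\]
with $\omega_v=1$ if $a_v=0$. For $j<N$ write $m=m_{j+1}$. Let $\theta_{v0}$ be the solution of $e^{\mathrm im\theta}=\omega_v$ in $[\theta_v,\theta_v+2\pi/m)$, and let $\theta_{v1}=\theta_{v0}+2\pi/m$. The angles of all extensions of $v$ lie in $I_v=[\theta_v,\theta_v+5\pi/m]$. By Bernstein's inequality, $|g_j(e^{\mathrm i\theta})-a_v|\le10\pi/b$ on $I_v$. Hence
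\begin{equation}\label{eq:local}
g_{j+1}(e^{\mathrm i\theta})=a_v+h_ve^{\mathrm im\theta}+O(1/b)\qquad(\theta\in I_v).
\end{equation}
In particular, both $a_{v0}$ and $a_{v1}$ equal $a_v+\omega_vh_v+O(1/b)$. If $|a_v|\le3/5$, then $|a_v+\omega_vh_v|=\big||a_v|-h_v\big|\le1/2$. So, for large $b$, induction gives $|a_v|\le3/5$ and $h_v\ge8/25$ for all $v$.

Next, let $\alpha$ and $\alpha'$ be the angles of words of length $N$ that extend $v0$ and $v1$, respectively. We claim that
\begin{equation}\label{eq:cross}
f[e^{\mathrm i\alpha},e^{\mathrm i\alpha'}]=a_v+O(1/b).
\end{equation}
The polynomial $g_N-g_{j+1}$ is bounded by $2$ and vanishes at $0$ to order at least $bm/2$. By the Schwarz lemma, $|f(\lambda)-\int_0^\lambda g_{j+1}|\le4/(bm)$ on $\T$. Integrating \eqref{eq:local} along the arc from $e^{\mathrm i\alpha}$ to $e^{\mathrm i\alpha'}$ therefore gives
\[
f(e^{\mathrm i\alpha'})-f(e^{\mathrm i\alpha})=a_v(e^{\mathrm i\alpha'}-e^{\mathrm i\alpha})+h_v\frac{e^{\mathrm i(m+1)\alpha'}-e^{\mathrm i(m+1)\alpha}}{m+1}+O\Big(\frac1{bm}\Big).
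\]
We have $\alpha'-\alpha=2\pi/m+O(1/(bm))$ and $m\ge b$. So $(m+1)(\alpha'-\alpha)=2\pi+O(1/b)$, and the middle term is $O(1/(bm))$. Since $|e^{\mathrm i\alpha'}-e^{\mathrm i\alpha}|\ge1/m$, we obtain \eqref{eq:cross}.

Now let $f[\mu,\lambda]=G(\mu)H(\lambda)$ be any factorization. Let $G_v$ and $H_v$ be the averages of $G$ and $H$ over the points $e^{\mathrm i\theta_u}$, where $u$ runs through the extensions of $v$ of length $N$. For $|v|<N$ put
\[
c_v=\tfrac12(G_{v0}H_{v1}+G_{v1}H_{v0}),\qquad\delta_v=\tfrac14(G_{v0}-G_{v1})(H_{v0}-H_{v1}).
\]
By \eqref{eq:cross}, $c_v=a_v+O(1/b)$. Expanding the products shows that $G_vH_v=c_v+\delta_v$ and $\frac12(G_{v0}H_{v0}+G_{v1}H_{v1})=c_v+2\delta_v$. Hence, for $|v|\le N-2$,
\[
\tfrac12(c_{v0}+c_{v1})-c_v=2\delta_v-\tfrac12(\delta_{v0}+\delta_{v1}).
\]
The left-hand side has modulus $h_v+O(1/b)\ge1/4$. Multiplying by $2^{-|v|}$ and summing over $v$, we get
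\[
\frac{N-1}4\le3\sum_{|v|<N}2^{-|v|}|\delta_v|.
\]
By the parallelogram law, $\frac14\|G_{v0}-G_{v1}\|^2=\frac12(\|G_{v0}\|^2+\|G_{v1}\|^2)-\|G_v\|^2$. The sum of these numbers with weights $2^{-|v|}$ telescopes and is at most $\sup\|G\|^2$. The same holds for $H$. By the Cauchy--Schwarz inequality, $\sum_v2^{-|v|}|\delta_v|\le\sup\|G\|\sup\|H\|$, which proves the lemma.
\end{proof}

Combining Lemma \ref{lem:log} with Theorems \ref{thm:weighted} and \ref{thm:main1} gives \eqref{eq:main2}.

\begin{theorem}\label{thm:main2}
There is an absolute constant $c_1>0$ such that the following holds whenever $d=k\ell$ and $k\ge2$.
\begin{itemize}
\item[\rm(a)] For some $p\in\mathcal U_d$, every one-sided scheme, of any size, has loss at least $c_1(\log d)/\ell$.
\item[\rm(b)] For every $p\in\mathcal U_d$, the weighted Frobenius-like forms have loss at most $2C(d,\ell)$.
\end{itemize}
\end{theorem}
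\begin{proof}
By Theorem \ref{thm:main1}(a) and Lemma \ref{lem:U}, $\opt_\ell(p)\ge\Gamma(p)/(12\ell)$ for all $p\in\mathcal U_d$. For the polynomial \eqref{eq:p} with $\kappa=1$, subadditivity, \eqref{eq:trivial} and Lemma \ref{lem:log} give $\Gamma(p)\ge(N-1)/24-5/2$. This proves (a) for large $d$. For the remaining $d$, use $\Gamma(p)\ge1$ and decrease $c_1$.

If $p-c$ has a zero on $\T$, then $(|c|+\|p'\|_\infty)/\tau_{p-c}\le(|c|+3)/(|c|+1)\le2$. So (b) follows from Theorem \ref{thm:weighted}.
\end{proof}

\subsection{Example 2: an unbounded loss without one-sided factorizations}

A construction in which $A_0$ occurs several times need not be a one-sided scheme. Theorem \ref{thm:affine} rules out a degree-independent bound for these as well, provided that $A_0$ enters affinely. The area integral in its proof is the Besov norm that appears in Peller's necessary condition for operator Lipschitz functions \cite{Peller}.

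\begin{theorem}\label{thm:affine}
There are an absolute constant $c_2>0$ and, for each $d\ge2$, a polynomial $p\in\mathcal U_d$ with the following property. Let $X(\lambda)$ and $Y(\lambda)$ be matrix polynomials of any size such that $\cL_c=X-cY$ is an $\ell$-ification of $p-c$ whenever $|c|\le3$. Then there is $\lambda_0\in\T$ such that, for $c=p(\lambda_0)$,
\[
\cond_{p-c}(\lambda_0)\le7\qquad\text{and}\qquad\cond_{\cL_c}(\lambda_0)\ge c_2\frac{\sqrt{\log d}}{\ell}.
\]
\end{theorem}
\begin{proof}
The first inequality is in Lemma \ref{lem:U}. Let $K$ be the supremum of $\cond_{\cL_{p(\lambda)}}(\lambda)$ over $\lambda\in\T$. By \eqref{eq:cond}, $\ell K\ge1$, so we may assume that $d$ is large. Take $p$ as in \eqref{eq:p}, with $\kappa=N^{-1/2}$.

The matrix polynomial $\mathcal A=X-pY$ is singular at every point of the disc. So it has a polynomial right null vector $z(\lambda)$ and a polynomial left null row $w(\lambda)$, which we may take without zeros. For $|\lambda|\le1$ they are eigenvectors for the simple eigenvalue $\lambda$ of $\cL_{p(\lambda)}$. From $w\mathcal A'z=0$ we get
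\[
0\ne w(X'-pY')z=p'\,wYz.
\]
Divide $w$ by $wYz$. Then $w$ is holomorphic near the closed disc and $wYz=1$. With $t(\lambda):=\tau_{\cL_{p(\lambda)}}$, formula \eqref{eq:cond} gives $t\,\|w\|\|z\|\le3K$ on $\T$.

Let $t$ attain its minimum on $\T$ at $\lambda_*$, and let $t_+$ be its maximum on $\T$. For $\lambda\in\T$, Lemma \ref{lem:U} gives
\[
|\lambda-\lambda_*|\,\tau_Y\le|p(\lambda)-p(\lambda_*)|\,\tau_Y\le2t(\lambda),\qquad t_+\le t(\lambda)+6\tau_Y.
\]
Hence $|\lambda-\lambda_*|\,t_+\le14\,t(\lambda)$. Taking $\lambda=-\lambda_*$ in the first inequality gives $\tau_Y\le t_+$, and so $\tau_X\le4t_+$. Let $\varphi$ be the outer function with $|\varphi|=\|w\|$ on $\T$, and put $\widehat w=w/\varphi$ and $\widehat z=(\lambda-\lambda_*)\varphi z$. By the maximum principle, $\|\widehat w\|\le1$ and $\|\widehat z\|\le42K/t_+$ on the disc. Define
\[
e(\mu,\lambda)=\widehat w(\mu)Y(\mu)\widehat z(\lambda),\qquad q(\mu,\lambda)=\widehat w(\mu)\big(X[\mu,\lambda]-p(\lambda)Y[\mu,\lambda]\big)\widehat z(\lambda).
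\]
Since $\widehat w(\mu)\mathcal A[\mu,\lambda]\widehat z(\lambda)=0$, we have $q=p[\mu,\lambda]\,e$. Also $e(\lambda,\lambda)=\lambda-\lambda_*$, so $e_\mu+e_\lambda=1$ on the diagonal. Applying $\partial_\mu\partial_\lambda$ and setting $\mu=\lambda$ yields
\begin{equation}\label{eq:third}
\tfrac16(\lambda-\lambda_*)p'''=q_{\mu\lambda}-p'e_{\mu\lambda}-\tfrac12p''.
\end{equation}

Let $\mathcal I(u)=\pi^{-1}\int_{|\lambda|<1}|u|\,(1-|\lambda|^2)\,dA$, where $dA$ is area measure. A bounded holomorphic vector function $\Phi=\sum\Phi_i\lambda^i$ satisfies
\[
\mathcal I(\|\Phi'\|^2)=\sum_i\frac i{i+1}\|\Phi_i\|^2\le\|\Phi\|_\infty^2.
\]
Therefore $\mathcal I(\Phi'\Psi')\le\|\Phi\|_\infty\|\Psi\|_\infty$ for a row $\Phi$ and a column $\Psi$. This gives $\mathcal I(e_{\mu\lambda})\le42K$ and $\mathcal I(p'')\le3$. Expanding the divided differences in $q$ into monomials, it also gives $\mathcal I(q_{\mu\lambda})\le\ell(\tau_X+3\tau_Y)\,42K/t_+\le294\,\ell K$. By \eqref{eq:third} and $\ell K\ge1$,
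\begin{equation}\label{eq:area}
\mathcal I\big((\lambda-\lambda_*)p'''\big)\le2529\,\ell K.
\end{equation}

It remains to bound the left-hand side from below. The increments in \eqref{eq:rec} are orthogonal on $\T$ and bounded by $\kappa/2$, so the mean of $|g_j|^2$ is at most $1/4$ for $j\le N$. Let $m=m_j$ with $1\le j\le N$. The coefficient of $\lambda^m$ in $p'$ is then at least $3\kappa/16$, and that of $\lambda^{m-1}$ is zero. Considering the coefficient of $\lambda^{m-2}$ in $(\lambda-\lambda_*)p'''$, we see that the mean modulus of this polynomial on $|\lambda|=r$ is at least $\frac3{16}\kappa\,m(m-1)r^{m-2}$. So the annulus $1-2/m\le|\lambda|\le1-1/m$ contributes at least an absolute constant times $\kappa$ to the left-hand side of \eqref{eq:area}. These $N$ annuli are disjoint, and $N\kappa=\sqrt N$. Thus $\ell K$ is at least an absolute constant times $\sqrt{\log d}$.
\end{proof}

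\section{Conclusions}

The dependence on the degree in \eqref{eq:perez} cannot be improved uniformly over block Kronecker companion forms, and on $\mathcal U_d$ even the best block Kronecker $\ell$-ification loses a factor of order at least $\sqrt{d/\ell}$. For fixed $\ell$, diagonal weights lower this to $O(\log d)$, and no one-sided scheme does better in the worst case. For an individual scalar or complex symmetric polynomial, the optimal loss of one-sided schemes on the unit circle is given by the factorization norm of its divided difference, up to factors depending only on $\ell$.

The constants $c_1$ and $c_2$ produced by our proofs are small, so the logarithmic lower bounds limit what can be proved rather than predict large errors at moderate degrees. Two questions remain open. We do not know whether symmetry is needed in Theorem \ref{thm:main1}(a). For general affine constructions and fixed $\ell$, we have located the optimal worst-case loss on $\mathcal U_d$ only between the orders $\sqrt{\log d}$ and $\log d$.

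\end{document}
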